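\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\C}{\mathcal{C}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{\huge\bf On the Number of Links That Height Needs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fan, Li, Xiong, and Zeng give a ReLU network height by linking neurons within a layer. They measure the gain in two ways: by the number of linear pieces and by the approximation rate. With all links present, $N$ neurons produce $2^N$ pieces and approximate $x^2$ with error $4^{-N}/8$. We determine how many links each gain needs, and the answers differ. For a constant fraction of $2^N$ pieces, $(1+o(1))N\log_2N$ links are necessary and sufficient. For error $\mathcal{O}(4^{-N})$, the number is $\Theta(N^2)$, and with $D$ links per neuron the best error is $4^{-N+\Theta(N/D)}$. More generally, for every acyclic graph $G$ of links, the best error is $\frac18 4^{-N+\Theta(\tau(G))}$ for an explicit graph parameter $\tau(G)$. The lower bounds allow arbitrary real weights and cannot be obtained by counting pieces. They follow from a rigidity theorem: if $n$ neurons cut an interval into nearly $2^n$ nearly equal pieces, then every two of them are linked, and the tolerance does not depend on $n$.
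\end{abstract}

\noindent\textbf{\textit{Impact Statement}---}Architectures are often compared by the number of linear pieces they can generate. This work shows that the comparison can badly underestimate the wiring needed for accuracy, already for the squaring module on which many approximation theorems are built. It also gives, up to an absolute constant, the rate at which links can be traded for extra neurons in that module.

\section{INTRODUCTION}

\IEEEPARstart{W}{idth} and depth are the usual ways to enlarge a neural network. Fan, Li, Xiong, and Zeng \cite{fan} proposed a third one, height, in which the neurons of a layer are arranged in floors and lower floors feed higher ones. They support the resulting 3D networks with two kinds of results. First, links increase the number of linear pieces. Second, a single linked layer computes a sawtooth function with exponentially many teeth. Through Yarotsky's approximation of $x^2$ \cite{yarotsky}, this gives the rate $\mathcal{O}(2^{-2WK})$ for polynomials with $\mathcal{O}(K)$ layers of $\mathcal{O}(W)$ neurons. Later work builds on the same sawtooth layer \cite{lipolytope,lianalytic}.

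In terms of neurons, that layer cannot be improved: each neuron doubles the number of pieces and divides the error for $x^2$ by four. Its cost lies in the links. Although \cite{fan} stresses that links may be sparse, the sawtooth layer connects each floor to all lower floors. We ask how far this cost can be reduced, allowing any acyclic wiring and any real weights.

Counting pieces suggests that almost all links can be dropped. We show that if each of $N$ neurons is linked only to its $\log_2N+\mathcal{O}(1)$ predecessors, then $99\%$ of the $2^N$ pieces survive. Our main result is that the approximation rate does not survive. To approximate $x^2$ well, the pieces must have comparable lengths, and a sparse network cannot arrange this without spending extra neurons. Table~\ref{tab} compares the two measures. Our contributions are as follows.

\begin{table}[h]
\centering
\caption{The best performance of $N$ neurons. The first row is known; the other two are proved here. In the second row, $D\ge2$ and $N\ge 2(D+2)^2$.}
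\label{tab}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|c|c}
\hline
 & \#Pieces & Error for $x^2$\\
\hline
All links & $2^N$ & $\frac18 4^{-N}$\\
\hline
At most $DN$ links & $2^{N-N2^{-D+\mathcal{O}(\log D)}}$ & $\frac18 4^{-N+\Theta(N/D)}$\\
\hline
Links needed to lose only a constant factor & $(1+o(1))N\log_2N$ & $\Theta(N^2)$\\
\hline
\end{tabular}
\end{table}

\begin{enumerate}
\item We find the asymptotically exact number of links needed for a constant fraction of $2^N$ pieces (Corollary~\ref{cor:threshold}).
\item We prove that near-optimal subdivision is rigid. One missing link costs a constant factor in the effective number of pieces, however far apart its ends are (Theorem~\ref{thm:rigid}).
\item For every architecture, we determine up to an absolute constant factor how much is lost in the exponent of the error for $x^2$ (Theorem~\ref{thm:rate}). This gives the trade-off between links and accuracy, and the price of dividing a 3D network into layers (Corollaries~\ref{cor:budget} and~\ref{cor:layers}).
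\end{enumerate}

\section{RELATED WORK}

\textbf{Height and the sawtooth}. Telgarsky \cite{telgarsky} used the sawtooth to separate deep from shallow networks, and Yarotsky \cite{yarotsky} used it to approximate $x^2$. Its realization within one linked layer is due to \cite{fan}; see also \cite[Lemma 4.1]{lipolytope}, where $s+1$ neurons give $2^s$ pieces. Our upper bound on the error combines these constructions with the standard device of passing a nonnegative value through a ReLU. The new part is the matching lower bound.

\textbf{Lower bounds by counting pieces}. A univariate network with layer widths $n_1,\dots,n_L$ has at most $\prod_l(n_l+1)$ pieces \cite{montufar,serra}, and a function with $P$ pieces approximates $x^2$ on $[0,1]$ with error at least $1/(8P^2)$. The lower bounds for a fixed smooth target in \cite{yarotsky,liang,safran,petersen,eckle} follow this pattern. We know of no earlier lower bound for $x^2$ that improves on the exact piece count of the architecture by a growing factor. Ours does so by an exponential factor (Remark 1).

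\textbf{Sparse connectivity}. B\"olcskei et al.\ \cite{bolcskei} bound connectivity from below through the description length of a function class. Such arguments do not apply to a single target. Our trade-off has the same form as the rigidity $\Theta(n^2/r)$ of the triangular all-ones matrix \cite{pudlak}. That result concerns one fixed linear map, whereas here the functions computed by the neurons are also free, and we do not use it. Entropies of activation patterns have been used to measure network complexity in \cite{janik}. Generalized Fibonacci growth, which appears in our Proposition~\ref{prop:band}, also occurs for piece counts in the different, random model of \cite{ozkan}.

\section{Notation and Definition}

\noindent\textbf{Notation 1} (Networks on a graph). A \emph{link graph} $G$ on the neurons $1,\dots,N$ is a set of pairs $(i,j)$ with $i<j$, called links. With $\sigma(t)=\max\{t,0\}$, a network on $G$ computes
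\begin{equation}\label{eq:net}
g_j(x)=a_jx+b_j+\sum_{i<j}w_{ij}f_i(x),\qquad f_j=\sigma(g_j),\qquad F(x)=ax+b+\sum_{j=1}^Nv_jf_j(x)
\end{equation}
for $x\in[0,1]$. The coefficients are arbitrary reals, except that $w_{ij}=0$ for $(i,j)\notin G$. Let $P(G)$ be the largest number of pieces of the output $F$, and let
\[
E(G)=\inf_F\ \max_{x\in[0,1]}|F(x)-x^2|.
\]
Every 2D or 3D network of \cite{fan} with one input has this form once its neurons are listed layer by layer and floor by floor. All connections between hidden neurons count as links. Connections from the input and to the output are free. For an integer $D\ge1$, the \emph{band graph} $B_{N,D}$ consists of all $(i,j)$ with $1\le j-i\le D$. It has at most $DN$ links.

\medskip
\noindent\textbf{Notation 2} (Cells). Put $\C_0=\{[0,1]\}$. The function $g_j$ is affine on each interval $C\in\C_{j-1}$. If it takes both signs on $C$, we cut $C$ at its zero into two children. Otherwise $C$ is its own only child. The children form $\C_j$. We call these intervals \emph{cells}, ignore their endpoints, and write $|C|$ for Lebesgue measure. The functions $f_1,\dots,f_j$ are affine on every cell of $\C_j$. Hence, on a cell of $\C_{i-1}$ rescaled to $[0,1]$, the neurons $i,\dots,j$ again form a network \eqref{eq:net}, with the same link weights.

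\begin{definition}[Effective number of pieces]
The effective number of pieces after $j$ neurons is
\[
\Pi_j=\Big(\sum_{C\in\C_j}\sqrt{|C|}\Big)^2 .
\]
\end{definition}

Thus $\log_2\Pi_j$ is the R\'enyi entropy of order $1/2$ of the cell lengths. By the Cauchy--Schwarz inequality, $\Pi_j\le2\Pi_{j-1}$, and $\Pi_j\le\#\C_j$ with equality exactly when all cells have the same length.

\begin{definition}[Defect of a link graph]
A \emph{clique} is a set of pairwise linked neurons. Choose a directed path in $G$ and cut it into consecutive blocks that are cliques. The cost of this choice is the number of cuts plus the number of neurons off the path. The \emph{defect} $\tau(G)$ is the least possible cost.
\end{definition}

The defect is zero exactly when all links are present. Cutting the path $1,2,\dots,N$ into blocks of at most $D+1$ neurons shows that $\tau(B_{N,D})\le N/(D+1)$.

\medskip
\noindent\textbf{Notation 3} (Sawtooth functions). Let $T_0(x)=x$ and
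\begin{equation}\label{eq:saw}
T_{r+1}=2T_r-4\sigma(T_r-\tfrac12).
\end{equation}
Then $T_r$ runs linearly between $0$ and $1$ on each of $2^r$ equal intervals. By \cite[proof of Proposition 2]{yarotsky}, the function $I_n=x-\sum_{r=1}^n4^{-r}T_r$ is the piecewise linear interpolant of $x^2$ at the multiples of $2^{-n}$. In particular,
\begin{equation}\label{eq:interp}
0\le I_n(x)-x^2\le\tfrac14 4^{-n}.
\end{equation}

\section{Why the Two Measures Differ}

This section describes the mechanisms informally. The proofs do not depend on it.

$\bullet$ Pieces need few links. Suppose that a neuron is fed by $D$ others. On all cells where these $D$ neurons are inactive, its pre-activation is one and the same affine function, so it cuts at most one of those cells. This affects only a fraction of about $2^{-D}$ of the activation patterns. If the cells may have very different lengths, essentially nothing else is lost.

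$\bullet$ Equal pieces need all links. Unrolling \eqref{eq:saw} gives the weights $w_{ij}=-2^{j-i+1}$. The longest link is the heaviest, because the contribution of each neuron has a coarse component that the preceding neuron must cancel with twice the weight. Approximate halving disturbs this relation by errors from all later neurons. Those neurons have geometrically smaller weights, so the errors stay small however many there are.

$\bullet$ Extra neurons replace links. A neuron that stores the current sawtooth value creates no piece, but later neurons can read this value instead of recomputing it. Our lower bound shows that, up to a constant factor, there is no better way to save links.

\section{Few Links Suffice for Almost All Pieces}

\subsection{Upper Bound Estimation}

\begin{theorem}[Upper bound for $DN$ links]\label{thm:pieces}
If $G$ has at most $DN$ links, then
\[
P(G)\le2^N\big(1-2^{-D-2}\big)^{N/(D+2)^2-1}.
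\]
\end{theorem}

\begin{proof}
At least $N/(D+1)$ neurons have at most $D$ incoming links. Some residue class modulo $D+2$ contains at least $N/(D+2)^2$ of them, and all but at most one of these have index $j\ge D+2$. The corresponding windows $\{j-D-1,\dots,j\}$ are disjoint.

Fix such a window and a cell $C\in\C_{j-D-2}$. The cells of $\C_{j-1}$ inside $C$ have distinct activation patterns on the first $D+1$ neurons of the window. If some pattern is missing, then $C$ contains fewer than $2^{D+2}$ cells of $\C_j$. Suppose that all patterns occur. One of these $D+1$ neurons is not linked to $j$, so there are two cells on which all neurons of the window that feed $j$ are inactive. On both, $g_j$ is given by the same affine function, so at most one of them is cut. Again $C$ contains fewer than $2^{D+2}$ cells of $\C_j$.

Thus each window multiplies the number of cells by at most $2^{D+2}-1$, and each remaining neuron by at most $2$.
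\end{proof}

\subsection{Tightness of the Bound}

\begin{proposition}[Construction on the band graph]\label{prop:band}
$P(B_{N,D})\ge2^N(1-2^{-D})^N$.
\end{proposition}

\begin{proof}
Let $J_j=\{i\ge1:j-D\le i<j\}$. We use the network
\[
g_j(x)=x-\theta_j-\sum_{i\in J_j}\lambda_if_i(x),\qquad 1>\theta_1>\theta_2>\dots>0,\quad\lambda_i>0.
\]
Along with $\theta_j$ and $\lambda_j$, we choose a finite set $Z_j\subset(0,1]$ such that
\begin{itemize}
\item[(a)] $\lambda_jg_j\ge1$ on $Z_j$;
\item[(b)] between any two points of $Z_j$, there is a point where $g_j<0$.
\end{itemize}
Every $g_l$ is negative at $0$. By (a), it is also negative on $Z_i$ whenever $i\in J_l$.

Start with $\theta_1=1/2$, $\lambda_1=2$, and $Z_1=\{1\}$. For $j\ge2$, choose $\theta_j\in(0,\theta_{j-1})$ so that $g_j$ vanishes at no breakpoint of $f_1,\dots,f_{j-1}$. This excludes only finitely many values. The sets $Z_i$ with $i\in J_j$ are disjoint, since for $i<i'$ in $J_j$ the function $g_{i'}$ is negative on $Z_i$ and positive on $Z_{i'}$. Moreover, $g_j<0$ on
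\[
Y=\{0\}\cup\bigcup_{i\in J_j}Z_i .
\]

We claim that $g_j$ is positive somewhere between any two points $y,y'$ of $Y$. Name them so that $y'\in Z_{i'}$, and either $y=0$ or $y\in Z_i$ with $i\le i'$. Then $g_{i'}$ has a zero strictly between $y$ and $y'$; when $i=i'$, this follows from (b). Let $k\in\{i',\dots,j-1\}$ be the largest index for which $g_k$ has a zero $z$ strictly between them. For $k<l<j$, the function $g_l$ is negative at $y'$ and has no such zero, so $g_l(z)<0$. Hence $f_l(z)=0$ for $k\le l<j$. All other indices of $J_j$ belong to $J_k$, and therefore
\[
g_j(z)\ge g_k(z)+\theta_k-\theta_j>0 .
\]
This proves the claim. Form $Z_j$ by taking one point with $g_j>0$ in each gap between consecutive points of $Y$, and take $\lambda_j$ large. Then (a) and (b) hold, and
\begin{equation}\label{eq:fib}
\#Z_j=\sum_{i\in J_j}\#Z_i .
\end{equation}

Each gap contains a component of $\{g_j>0\}$. Its two endpoints are breakpoints of $f_j$, and they are new by the choice of $\theta_j$. For generic output weights, no breakpoint of any $f_j$ cancels in $F$. Counting also the breakpoint of $f_1$, we obtain at least $2\sum_{j=1}^N\#Z_j$ pieces.

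By \eqref{eq:fib}, $\sum_j\#Z_j$ is the number of subsets of $\{1,\dots,N\}$ that contain $1$ and whose consecutive elements differ by at most $D$. Select each of $2,\dots,N$ independently with probability $1/2$. It suffices that every run of $D$ consecutive numbers in this range contains a selected one. These are at most $N$ increasing events, each of probability $1-2^{-D}$. Increasing events of independent bits are positively correlated \cite{harris}, so $\sum_j\#Z_j\ge2^{N-1}(1-2^{-D})^N$.
\end{proof}

\begin{corollary}[Links needed for pieces]\label{cor:threshold}
Fix $0<\alpha<1$. The least number of links in a graph $G$ with $P(G)\ge\alpha2^N$ is $(1+o(1))N\log_2N$.
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:band}, the band graph with $D=\lceil\log_2(N/(1-\alpha))\rceil$ suffices. Conversely, let $G$ have $m$ links and put $D=\max\{1,\lceil m/N\rceil\}$. Theorem~\ref{thm:pieces} gives $N/(D+2)^2-1\le2^{D+2}\ln(1/\alpha)$. Hence $D\ge\log_2N-2\log_2\log_2N-\mathcal{O}_\alpha(1)$.
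\end{proof}

\section{Only Dense Links Give the Optimal Approximation Rate}

We now prove that \textbf{every link graph satisfies $\frac18 4^{-N+c\tau(G)}\le E(G)\le\frac18 4^{-N+2\tau(G)}$, with an absolute constant $c>0$}. There are three steps.
\begin{itemize}
\item \textbf{Construction of sawtooth functions}: we fit a sawtooth into $G$, wasting at most $2\tau(G)$ neurons.
\item \textbf{Rigidity of nearly equal pieces}: we show that a missing link costs a constant factor in the effective number of pieces.
\item \textbf{From missing links to the error}: we multiply these losses and convert them into an error bound.
\end{itemize}
We use the following constants, which are not optimized:
\[
\gamma=\tfrac1{400},\qquad\rho=1+4\gamma,\qquad\eta=2\cdot10^{-10},\qquad c=10^{-10}.
\]

\textbf{Step 1. Construction of Sawtooth Functions.}

\begin{proposition}[Sawtooth on an arbitrary graph]\label{prop:saw}
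For every $G$, there are an integer $n\ge\max\{0,N-2\tau(G)\}$ and a network on $G$ in which $T_0,\dots,T_n$ are linear combinations of $x,f_1,\dots,f_N$.
\end{proposition}

\begin{proof}
Take a path and blocks of cost $\tau(G)$. Call the two neurons adjacent to each cut \emph{relays}, and call the other neurons of the path \emph{folds}. There are $n\ge N-2\tau(G)$ folds. Consider a neuron of the path that is preceded by $r$ folds. We let it compute $\sigma(T_r)=T_r$ if it is a relay, and $\sigma(T_r-\frac12)$ if it is a fold.

This uses only links of $G$. If the neuron begins a block other than the first, it receives $T_r$ from its predecessor on the path, which is a relay. Otherwise, by \eqref{eq:saw}, $T_r$ is a linear combination of $x$ and the outputs of the earlier neurons of its block, all of which are linked to it. The assertion now follows from \eqref{eq:saw}.
\end{proof}

\textbf{Step 2. Rigidity of Nearly Equal Pieces.} Throughout this step, we consider a network with $n\ge2$ neurons such that
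\begin{equation}\label{eq:near}
\Pi_n>(1-\eta)2^n .
\end{equation}
For $j<n$, call a cell $C\in\C_j$ \emph{balanced} if it has two children, with lengths between $\frac{1-\gamma}2|C|$ and $\frac{1+\gamma}2|C|$. Define \emph{regular} cells recursively. The cell of $\C_0$ is regular if it is balanced. For $1\le j<n$, a cell of $\C_j$ is regular if its parent is regular and both children of that parent are balanced. Let $R_j$ be the union of the regular cells of $\C_j$. Then $R_0\supset R_1\supset\dots\supset R_{n-1}$, and we write $R=R_{n-1}$.

\begin{lemma}[Most points are regular at all levels]\label{lem:regular}
$|[0,1]\setminus R|\le\gamma/5$.
\end{lemma}

\begin{proof}
For $C\in\C_j$, put
\[
\phi_j(C)=2^{j-n}\Big(\sum_{C'\in\C_n,\ C'\subset C}\sqrt{|C'|}\Big)^2 .
\]
The sum has at most $2^{n-j}$ terms, so $\phi_j(C)\le|C|$. If $C$ has children $C_1,C_2$, with $C_2$ empty when $C$ is not cut, then
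\begin{equation}\label{eq:phi}
\phi_j(C)=\tfrac12\Big(\sqrt{\phi_{j+1}(C_1)}+\sqrt{\phi_{j+1}(C_2)}\Big)^2\le\phi_{j+1}(C_1)+\phi_{j+1}(C_2).
\end{equation}
If $C$ is unbalanced, then $|C_1|=\frac{1+t}2|C|$ with $|t|>\gamma$, and the equality in \eqref{eq:phi} gives
\[
\phi_j(C)\le\tfrac12\big(1+\sqrt{1-t^2}\big)|C|\le(1-\gamma^2/4)|C| .
\]
Let $\mu$ be the measure of the union of all unbalanced cells. Apply the inequality in \eqref{eq:phi} repeatedly, starting from $[0,1]$ and stopping on each branch at the first unbalanced cell or at level $n$. This yields $1-\eta<\phi_0([0,1])\le1-\mu\gamma^2/4$. So $\mu\le4\eta/\gamma^2<\gamma/15$, and in particular $[0,1]$ is balanced.

The complement of $R$ is therefore a disjoint union of regular cells that have an unbalanced child. Such a child occupies at least a third of its parent. Hence the complement has measure at most $3\mu\le\gamma/5$.
\end{proof}

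Multiplying each $g_j$ by a positive number $s_j$ replaces $w_{ij}$ by $w_{ij}s_j/s_i$. This rescaling changes neither the cells nor the set of nonzero weights. Define the \emph{amplitude} of a cell $C\in\C_{j-1}$ as $A(C)=|g_j'|\,|C|$, where $g_j'$ is the slope on $C$.

\begin{lemma}[Amplitudes change slowly]\label{lem:amp}
After rescaling, $|w_{j,j+1}|=4$ for all $j<n$. With this normalization, let $C\in\C_{j-1}$ be a regular cell with regular children $C_1,C_2$. Then:
\begin{itemize}
\item[(i)] the slopes of $g_{j+1}$ on $C_1$ and $C_2$ have opposite signs, and their absolute values add up to $4|g_j'|$;
\item[(ii)] $|A(C_i)/A(C)-1|\le4\gamma$ for $i=1,2$.
\end{itemize}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:regular}, such a cell $C$ exists for every $1\le j<n$. List its children $C_1,C_2$ and its grandchildren $Q_1,\dots,Q_4$ from left to right. Let $h$ be the value of $g_{j+1}$ at the common endpoint of $C_1$ and $C_2$. Since $g_{j+1}$ changes sign inside both children, $h\ne0$, and its slopes there are $h/|Q_2|$ and $-h/|Q_3|$. The function $g_{j+1}-w_{j,j+1}f_j$ is affine on $C$, so comparing the jumps in slope gives
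\[
\frac{|h|}{|Q_2|}+\frac{|h|}{|Q_3|}=|w_{j,j+1}|\,|g_j'| .
\]
Thus $w_{j,j+1}\ne0$ for every $j<n$, the normalization is possible, and (i) follows. The same identity gives
\[
\frac{A(C_1)}{A(C)}=\frac{2|C_1|}{|C|}\cdot\frac{2|Q_3|}{|Q_2|+|Q_3|}.
\]
The first factor is within $\gamma$ of $1$. Each $4|Q_i|/|C|$ lies between $(1-\gamma)^2$ and $(1+\gamma)^2$, so the second factor is within $2\gamma/(1+\gamma^2)\le2\gamma$ of $1$. This proves (ii) for $C_1$, and $C_2$ is symmetric.
\end{proof}

We keep this normalization and set
\[
\beta_j=|w_{jn}|\quad(j<n),\qquad\beta_n=2,\qquad e_m=10\gamma(m+3)\rho^m .
\]

\begin{lemma}[Each weight forces the preceding one]\label{lem:weights}
For $1\le k\le n-2$,
\[
\beta_k\ge(2-10\gamma)\beta_{k+1}-\sum_{m=2}^{n-k}e_m\beta_{k+m}.
\]
\end{lemma}

\begin{proof}
We construct a linear functional that detects $f_k$ and $f_{k+1}$, vanishes on earlier neurons, and is small on later ones.

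By Lemma~\ref{lem:regular} and averaging, some $C\in\C_{k-1}$ has $|C\setminus R|\le\gamma|C|/5$. Since $C$ meets $R$, both $C$ and its children $C_1,C_2$ are regular. Rescale $x$ so that $|C|=1$, and multiply all neurons by a common positive factor so that $|g_k'|=1$ on $C$. The link weights do not change, and now $A(C)=1$. The grandchildren $Q_1,\dots,Q_4$, listed from left to right, have length at least $(1-\gamma)^2/4>1/5$. Hence $|Q_i\setminus R|\le\gamma|Q_i|$.

Let $\langle u\rangle_i$ denote the mean of a function $u$ over $Q_i\cap R$. If $Q_i\cap R\subset U\subset Q_i$, then $R$ misses at most a fraction $\gamma$ of $U$, so
\begin{equation}\label{eq:mean}
\Big|\langle u\rangle_i-\frac1{|U|}\int_Uu\Big|\le\gamma\big(\sup_Uu-\inf_Uu\big).
\end{equation}
Put $x_i=\langle x\rangle_i$. By \eqref{eq:mean}, $x_i$ is within $\gamma|Q_i|$ of the midpoint of $Q_i$. Consequently,
\[
\tfrac15\le(\tfrac12-\gamma)|C_1|\le x_2-x_1\le(\tfrac12+\gamma)|C_1|,
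\]
and the fraction of $[x_1,x_2]$ that lies in $Q_1$, or in $Q_2$, is at least
\begin{equation}\label{eq:fraction}
\frac{1-2\gamma}{1+2\gamma}\cdot\frac{1-\gamma}2\ge\frac{1-5\gamma}2 .
\end{equation}
The same holds for $[x_3,x_4]$. Define
\[
\Lambda u=\frac{\langle u\rangle_4-\langle u\rangle_3}{x_4-x_3}-\frac{\langle u\rangle_2-\langle u\rangle_1}{x_2-x_1}.
\]

\emph{Neurons up to $k+1$.} If $u$ is affine on each $Q_i$, then $\langle u\rangle_i=u(x_i)$. So $\Lambda$ vanishes on functions that are affine on $C$, including $f_1,\dots,f_{k-1}$, and $\Lambda f_k=|g_k'|=1$. The difference quotient of $f_{k+1}$ on $[x_1,x_2]$ is the slope of $g_{k+1}$ on $C_1$ times the fraction of $[x_1,x_2]$ where $g_{k+1}>0$. The analogous statement holds on $[x_3,x_4]$. Lemma~\ref{lem:amp}(i) and \eqref{eq:fraction} therefore give $|\Lambda f_{k+1}|\ge2-10\gamma$.

\emph{Later neurons.} Let $j=k+m\le n$ with $m\ge2$, and let $u$ be $\sigma(g_j)$ or $\sigma(-g_j)$. The set $U=Q_i\cap R_{j-1}$ is a union of regular cells $C'\in\C_{j-1}$. By Lemma~\ref{lem:amp}(ii), each $A(C')$ is a product of $m$ factors within $4\gamma$ of $1$. Since $g_j$ has a zero in $C'$, we have $0\le u\le A(C')\le\rho^m$ there.

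If $u$ is positive on a fraction $p$ of $C'$, then its mean over $C'$ is $A(C')(2p)^2/8$. As $C'$ is balanced, $(2p)^2$ is also within $4\gamma$ of $1$. So this mean differs from $1/8$ by at most $(\rho^{m+1}-1)/8\le\gamma(m+1)\rho^m/2$. The same bound holds for the mean over $U$, and \eqref{eq:mean} gives
\[
\big|\langle u\rangle_i-\tfrac18\big|\le\tfrac12\gamma(m+3)\rho^m\qquad(i=1,\dots,4).
\]
Both denominators in $\Lambda$ are at least $1/5$, so $|\Lambda u|\le e_m$. In particular, $|\Lambda f_{k+m}|\le e_m$. Since $g_n=\sigma(g_n)-\sigma(-g_n)$, we also have $|\Lambda g_n|\le2e_{n-k}=e_{n-k}\beta_n$.

Finally, applying $\Lambda$ to the definition of $g_n$ gives
\[
\Lambda g_n=w_{kn}+w_{k+1,n}\Lambda f_{k+1}+\sum_{j=k+2}^{n-1}w_{jn}\Lambda f_j ,
\]
and the triangle inequality completes the proof.
\end{proof}

\begin{theorem}[Rigidity]\label{thm:rigid}
If a network with $n$ neurons has $\Pi_n>(1-\eta)2^n$, then $w_{ij}\ne0$ for all $1\le i<j\le n$.
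\end{theorem}

\begin{proof}
Since $\Pi_n\le2^{n-j}\Pi_j$, the first $j$ neurons also satisfy the hypothesis. So it suffices to treat $j=n$. We show by downward induction that $\beta_k\ge\frac32\beta_{k+1}$ for all $k<n$. For $k=n-1$, this reads $4\ge3$. If it holds for all larger indices, then $\beta_{k+m}\le(2/3)^{m-1}\beta_{k+1}$. With $r=2\rho/3=101/150$, we have
\[
\sum_{m\ge2}(m+3)\rho^m\Big(\frac23\Big)^{m-1}=\frac32\cdot\frac{r^2(5-4r)}{(1-r)^2}<15 .
\]
Lemma~\ref{lem:weights} now gives $\beta_k\ge(2-10\gamma-150\gamma)\beta_{k+1}=\frac85\beta_{k+1}$. This completes the induction, and all $\beta_k$ are positive.
\end{proof}

\textbf{Step 3. From Missing Links to the Error.} We return to an arbitrary network on $G$.

\begin{theorem}[Effective number of pieces]\label{thm:eff}
Every network on $G$ has $\Pi_N\le2^{N-c\tau(G)}$.
\end{theorem}

\begin{proof}
Write $\Pi_N=2^{N-\Delta}$, where $\Delta\ge0$. We find a path and blocks of cost at most $\Delta/c$.

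\emph{Few cliques cover the neurons.} Suppose that $i<j$ and $(i,j)\notin G$. Theorem~\ref{thm:rigid}, applied to the neurons $i,\dots,j$ on a cell $C\in\C_{i-1}$, gives
\[
\sum_{C'\in\C_j,\ C'\subset C}\sqrt{|C'|}\le\sqrt{(1-\eta)2^{j-i+1}|C|}.
\]
Summing over $C$ and squaring, we get
\begin{equation}\label{eq:window}
\Pi_j\le(1-\eta)2^{j-i+1}\Pi_{i-1}.
\end{equation}
Split $1,\dots,N$ greedily from the left into intervals $S_0,\dots,S_t$, extending each one for as long as it remains a clique. For $1\le l\le t$, the first neuron $j_l$ of $S_l$ lacks a link from some $i_l\in S_{l-1}$. The windows $\{i_l,\dots,j_l\}$ with odd $l$ are disjoint. Apply \eqref{eq:window} to these windows, and $\Pi_j\le2\Pi_{j-1}$ to all other neurons. This gives $\Pi_N\le2^N(1-\eta)^{t/2}$, and hence
\[
t\le\frac{2\ln2}{\eta}\Delta\le7\cdot10^9\Delta .
\]

\emph{One path visits most neurons.} Let $L$ be the number of neurons on a longest directed path. Group the neurons by the length of the longest path ending at them, and let $n_1,\dots,n_L\ge1$ be the group sizes. A neuron receives links only from earlier groups. On an interval where the outputs of all earlier groups are affine, the $l$-th group therefore has at most $n_l$ sign changes in total. This is the usual counting argument \cite{montufar,serra}, and it gives
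\[
\Pi_N\le\#\C_N\le\prod_{l=1}^L(n_l+1)\le\prod_{l=1}^L2\Big(\frac32\Big)^{n_l-1}=2^N\Big(\frac34\Big)^{N-L}.
\]
So $N-L\le\Delta/\log_2(4/3)\le3\Delta$.

Indices increase along a path, so $S_0,\dots,S_t$ divide a longest path into cliques with at most $t$ cuts. Thus $\tau(G)\le t+N-L\le\Delta/c$.
\end{proof}

\begin{theorem}[Approximation rate of every architecture]\label{thm:rate}
For every link graph $G$ on $N$ neurons,
\[
\tfrac18\,4^{-N+c\tau(G)}\le E(G)\le\tfrac18\,4^{-N+2\tau(G)} .
\]
Moreover, for every network on $G$ and every $\varepsilon>0$, the set of $x\in[0,1]$ with $|F(x)-x^2|\le\varepsilon$ has measure at most $\big(8\varepsilon\,4^{N-c\tau(G)}\big)^{1/4}$.
\end{theorem}

\begin{proof}
For the upper bound, take the network of Proposition~\ref{prop:saw} with the output $I_n-\frac18 4^{-n}$, and use \eqref{eq:interp}.

For the lower bound, $x^2-F(x)$ has the form $(x-y)^2-z$ on each cell of $\C_N$. The set of real $x$ where this lies in $[-\varepsilon,\varepsilon]$ has measure $2\sqrt{\sigma(z+\varepsilon)}-2\sqrt{\sigma(z-\varepsilon)}\le\sqrt{8\varepsilon}$. So the set in the statement has measure at most
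\[
\sum_{C\in\C_N}\min\big\{|C|,\sqrt{8\varepsilon}\big\}\le(8\varepsilon)^{1/4}\sum_{C\in\C_N}\sqrt{|C|}=\big(8\varepsilon\,\Pi_N^2\big)^{1/4}.
\]
Now apply Theorem~\ref{thm:eff}. When $\varepsilon$ is the uniform error of $F$, the set has measure $1$, which gives the lower bound on $E(G)$.
\end{proof}

\begin{corollary}[Links needed for accuracy]\label{cor:budget}
Let $E_{N,D}$ be the least value of $E(G)$ over graphs with $N$ neurons and at most $DN$ links. Then
\[
\tfrac18\,4^{-N+cN/(2D+1)-c}\le E_{N,D}\le\tfrac18\,4^{-N+2N/(D+1)} .
\]
In particular, error $\mathcal{O}(4^{-N})$ requires $\Omega(N^2)$ links, and error $4^{-N+o(N)}$ is attainable if and only if $D\to\infty$.
\end{corollary}

\begin{proof}
In an optimal choice for $\tau(G)$, the blocks and the single neurons off the path partition the neurons into $\tau(G)+1$ cliques. If their sizes are $q_l$, then
\[
\frac{N^2}{\tau(G)+1}\le\sum_lq_l^2=N+2\sum_l\binom{q_l}2\le(2D+1)N .
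\]
So $\tau(G)\ge N/(2D+1)-1$. On the other hand, $\tau(B_{N,D})\le N/(D+1)$. Apply Theorem~\ref{thm:rate}.
\end{proof}

\begin{corollary}[The price of layers]\label{cor:layers}
Consider 3D networks of width $1$, height $H\ge3$, and depth $K$, with arbitrary acyclic links within each layer and full connections between adjacent layers. Their best uniform error for $x^2$ lies between $\frac18 4^{-HK+c(K/2-1)}$ and $\frac18 4^{-HK+2K}$. This holds even if the input feeds only the first layer and the output reads only the last.
\end{corollary}

\begin{proof}
A clique lies within two adjacent layers, so it has at most $2H$ neurons. The partition in the previous proof then gives $\tau(G)+1\ge K/2$, and the lower bound follows. For the upper bound, let two neurons of each layer store the current values $T_r\ge0$ and $I_r\ge0$. Let the other $H-2$ neurons compute $\sigma(T_l-\frac12)$ for $l=r,\dots,r+H-3$. By \eqref{eq:saw}, both $T_{r+H-2}$ and $I_{r+H-2}$ are linear combinations of the outputs of this layer. After $K$ layers, output $I_n-\frac18 4^{-n}$ with $n=(H-2)K$.
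\end{proof}

\begin{corollary}[Classification]\label{cor:class}
Let $\chi_n=\sgn(T_n-\frac12)$, where $\sgn0=-1$. If $N\ge n+2\tau(G)$, then some network on $G$ has $\sgn F=\chi_n$. Conversely, every network on $G$ satisfies
\[
\Big|\int_0^1\chi_n\sgn F\Big|\le2^{(N-n+1-c\tau(G))/2}.
\]
\end{corollary}

\begin{proof}
The first assertion follows from Proposition~\ref{prop:saw}. The integral of $\chi_n$ over any interval has absolute value at most $2^{-n}$, and each cell of $\C_N$ splits into at most two intervals on which $\sgn F$ is constant. So the left-hand side is at most $\sum_C\min\{|C|,2^{1-n}\}\le\sqrt{2^{1-n}\Pi_N}$. Apply Theorem~\ref{thm:eff}.
\end{proof}

Thus $n$ fully linked neurons solve this version of the alternating classification problem of \cite{telgarsky} exactly. With a fixed number $D$ of links per neuron, even $(1+c/(2D+1))n$ neurons have only an exponentially small advantage over guessing.

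\medskip
\textbf{Remark 1.} Counting pieces cannot prove these lower bounds. For $D=\lceil\log_2N\rceil+1$, the band graph has at least $2^{N-1}$ pieces, while its best error is $4^{-N+\Theta(N/\log N)}$. For each fixed $D\ge40$, we have $c/(2D+1)>2^{1-D}\ge-\log_2(1-2^{-D})$. Proposition~\ref{prop:band} and Corollary~\ref{cor:budget} then show that $E(B_{N,D})$ exceeds the counting bound $1/(8P(B_{N,D})^2)$ by a factor exponential in $N$.

\textbf{Remark 2.} Table I of \cite{fan} lists the error $\mathcal{O}(2^{-2HK})$ for width $1$, height $H$, and depth $K$. Corollary~\ref{cor:layers} shows that, with exactly $H$ neurons per layer, the true error for $x^2$ is larger by a factor $2^{\Theta(K)}$ as $K$ grows, uniformly in $H$. The formal approximation theorems of \cite{fan} allow additional neurons and are consistent with this.

\textbf{Remark 3.} The lower bounds extend to every non-affine $\varphi\in C^2([0,1]^d)$. Restrict the network to a segment, parametrized by $[0,1]$, along which $|\varphi''|\ge\kappa>0$. Since $1=\sum_C|C|\le\sqrt{\Pi_N\max_C|C|}$, some cell has length $\ell\ge1/\Pi_N$. A second difference on this cell shows that the uniform error is at least $\kappa\ell^2/16\ge\frac{\kappa}{16}4^{-N+c\tau(G)}$. We claim a matching upper bound only for $x^2$.

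\section{Conclusion}

We have determined how many links are needed for the two benefits of height. Almost all of the $2^N$ pieces are available with about $N\log_2N$ links, but the optimal approximation rate needs a constant fraction of all possible links. The dense sawtooth layer of \cite{fan} is therefore optimal in its number of links up to a constant factor. Two questions remain open. The constant $c=10^{-10}$ is presumably far from the truth, and we do not know the sharp constant in the exponent. We also do not know the sharp trade-off for multivariate targets such as $xy$, where restriction to a segment loses too much.

\end{document}
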